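# Exact SONC, SAGE and SOS Certificates beyond the Interior of the Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the collections of real fields over which a rational polynomial is a sum of nonnegative circuits (SONC), a sum of AM/GM exponentials (SAGE), or a positively weighted sum of squares (SOS). For SAGE and for SOS, the nonempty collections that occur are exactly those formed by all subfields of $\mathbb R$ containing one of finitely many prescribed number fields. For SONC, the prescribed fields must be generated by real radicals over a common number field, and this is the only restriction.

When a rational relative entropy certificate exists, we compute one in Boolean time polynomial in the input length and in the size of a smallest such certificate. The size counts the bit length and the precision needed to confirm the entropy inequalities that hold strictly. The algorithm needs no interior point and applies to every rational relative entropy program.

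## 1. Introduction

A proof that a polynomial is nonnegative requires an identity with exact coefficients, preferably rational ones. We study which coefficients such identities need, and how fast rational ones can be found.

The best known certificates are *sums of squares* (SOS). Peyrl and Parrilo [PP08] obtain rational decompositions in the interior of the SOS cone by rounding and projecting a numerical solution. Sturmfels asked whether they also exist on the boundary. Hillar [Hil09] proved that sums of squares descend from totally real number fields to $\mathbb Q$. Scheiderer [Sch16] answered the question negatively, and Laplagne [Lap20] found a counterexample that is a sum of squares over $\mathbb Q(\sqrt[3]2)$. The existence of a rational point in a convex semialgebraic set is decidable [KP00, SZ10], with exponential complexity bounds.

For sparse polynomials, one can instead use *sums of nonnegative circuits* (SONC) [IW16] or *sums of AM/GM exponentials* (SAGE) [CS16]. Over $\mathbb R$ the two cones coincide [Wan22, MCW21], and membership is expressed by a *relative entropy program* (REP). Their boundary is studied in [FW22].

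Magron, Seidler and de Wolff [MSW19] brought rounding and projection to this setting. Their algorithm `intsage` computes rational certificates in the interior of the SAGE cone. Their bound counts arithmetic operations and depends on the distance to the boundary. They ask for a better understanding of this dependence, and for Boolean complexity estimates for REP. The second-order cone method of Magron and Wang [MW23] also assumes an interior input. Polynomial Boolean bounds are known for approximate problems, such as geometric programming [FG23] and weak SOS membership [GMV26].

Exact optimization leads to the boundary, because subtracting the best SONC bound from a polynomial places it there. Rational certificates can then fail altogether. The sextic
$$p=z^2(1+y^4)-4xyz-2x^3z(1+y^2)+2(x^3+x)^2+5(x^3+x-1)^2 \tag{1}$$
is SONC, SAGE and SOS. Yet each of the three decompositions exists over a real field only if that field contains the real root of $x^3+x-1$ (Appendix A.2).

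**Contributions.** For real number fields $K_1,\dots,K_r$ with $r\ge1$, let $\langle K_1,\dots,K_r\rangle$ be the set of subfields of $\mathbb R$ containing at least one $K_i$. Given a rational input in one of the three cones, consider the set of real fields over which it has a decomposition. We determine all possibilities.

| Certificate | Sets of fields that occur | Statement |
|---|---|---|
| SONC | all $\langle K_1,\dots,K_r\rangle$ with the $K_i$ radical over a common number field | Theorem 3.5 |
| SAGE | all $\langle K_1,\dots,K_r\rangle$ | Theorem 3.6 |
| SOS with positive weights | all $\langle K_1,\dots,K_r\rangle$ | Theorem 5.1 |

Thus SONC and SAGE have different arithmetic, although they agree over $\mathbb R$. For sums of squares without weights, a number field occurs as the least field of definition if and only if it has exactly one real embedding (Corollary 5.2).

Section 4 addresses the complexity questions of [MSW19]. If a REP of bit length $L$ has a rational solution of size $B$, in the sense of Definition 4.1, our algorithm `ratrep` finds a rational solution with $(L+B)^{O(1)}$ bit operations. The distance to the boundary does not enter this bound.

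## 2. Preliminaries

Throughout, $k$ is a subfield of $\mathbb R$, and number fields are taken inside $\mathbb R$. We often use that the points with coordinates in $k$ are dense in any polyhedron defined over $k$.

### 2.1. SONC and SAGE Signomials

A *signomial* is a function $f=\sum_{\alpha\in A}b_\alpha x^\alpha$ on $\mathbb R^n_{>0}$, with $A\subset\mathbb Q^n$ finite. It is *over $k$* if all $b_\alpha\in k$. We write $A^+$ and $A^-$ for the exponents with positive and negative coefficients, and $\operatorname{New}(f)$ for the Newton polytope. We call $f$ *singular at* $\xi$ if $f$ and its gradient vanish there, that is, $\sum b_\alpha\xi^\alpha(1,\alpha)=0$.

A *circuit support* $\gamma=(S,\beta)$ consists of an affinely independent set $S$ with $|S|\ge2$ and a point $\beta=\sum_{\alpha\in S}\lambda_\alpha\alpha$, where $\lambda_\alpha>0$ and $\sum\lambda_\alpha=1$. The $\lambda_\alpha$ are rational. A *circuit* is a signomial
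$$g=\sum_{\alpha\in S}c_\alpha x^\alpha-dx^\beta,\qquad c_\alpha,d>0 .$$
By the AM/GM inequality, $g$ is nonnegative if and only if $d\le\Theta:=\prod(c_\alpha/\lambda_\alpha)^{\lambda_\alpha}$ [IW16]. If $g$ is nonnegative and $g(\xi)=0$, the equality case gives
$$\xi^{\alpha-\beta}=\lambda_\alpha d/c_\alpha\qquad(\alpha\in S). \tag{2}$$
For a positive vector $v$, put $v^\lambda=\prod_{\alpha\in S}v_\alpha^{\lambda_\alpha}$ and
$$g_\gamma[v]=\sum_{\alpha\in S}\lambda_\alpha\frac{x^\alpha}{v_\alpha}-\frac{x^\beta}{v_\beta}.$$
This circuit is nonnegative if and only if $v_\beta\ge v^\lambda$.

An *AGE* is a nonnegative signomial with at most one negative coefficient. We call $f$ *SAGE over $k$* if it is a sum of AGEs over $k$. We call it *SONC over $k$* if it is a sum of nonnegative circuits and positive monomials over $k$. The summands may use any rational exponents. The sets of fields with these properties are denoted by $\mathcal F_{\rm SAGE}(f)$ and $\mathcal F_{\rm SONC}(f)$. Every AGE is SONC over $\mathbb R$ [Wan22, MCW21].

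We also use the following description of the vertices of a polytope of weights.

(V) *A probability vector with barycenter $\beta$, on a finite set not containing $\beta$, is a convex combination of the vectors $\lambda$ of circuit supports $(S,\beta)$.*

### 2.2. Decompositions over a Subfield

A decomposition is *cancellation-free* if no exponent occurs in it with both signs.

**Lemma 2.1.** *Let $g$ have exactly one negative coefficient, at $\beta$.*

1. *If $g$ is singular at $\xi$, then $g$ is a cancellation-free sum of nonnegative circuits vanishing at $\xi$. In particular, $g$ is an AGE.*
2. *Let $g$ be an AGE over $k$, with $\beta$ in the relative interior of $\operatorname{New}(g)$. Suppose that $g$ has no zero, or has a zero $\xi$ with $\xi^{\alpha-\beta}\in k$ for all its exponents $\alpha$. Then $g$ is a cancellation-free sum of nonnegative circuits over $k$.*

*Proof.* Write $g=\sum c_\alpha x^\alpha-dx^\beta$. In part 1, the numbers $c_\alpha\xi^{\alpha-\beta}/d$ form a probability vector with barycenter $\beta$. By (V), $g$ is a nonnegative combination of circuits $g_\gamma[v]$ with $v_\alpha=\xi^{\alpha-\beta}$. If these circuits and $g$ are over $k$, the multipliers can be chosen in $k$. This proves part 1 and the second case of part 2.

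Suppose $g$ has no zero. Since $\beta$ is relatively interior, $x^{-\beta}g$ attains its minimum $m>0$. Apply part 1 to $g-mx^\beta$ and multiply all negative coefficients by $d/(d+m)$. This writes $g$ as a sum of circuits whose nonnegativity inequalities are strict. Their coefficients are subject to linear equations over $k$ and to open conditions, so they can be moved into $k$. ∎

For $k=\mathbb R$, the next lemma is due to [Wan22, MCW21].

**Lemma 2.2.** *If $f$ is SONC over $k$, it has a cancellation-free SONC decomposition over $k$. The same holds for SAGE.*

*Proof.* Suppose an exponent $\delta$ has a positive coefficient in a summand $g_1$ and a negative one in $g_2$. Choose $s\in k_{>0}$ such that $\delta$ cancels in $g=g_1+sg_2$. Then $g$ is an AGE over $k$.

In the SONC case, we claim that $g$ has a cancellation-free SONC decomposition over $k$. This is clear if $g$ has no negative coefficient. Otherwise its negative exponent $\beta$ is that of $g_1$. Substituting the barycentric expression of $\delta$ into that of $\beta$ shows that $\beta$ is relatively interior to $\operatorname{New}(g)$. A zero $\xi$ of $g$ is a zero of both $g_1$ and $g_2$, so all $\xi^{\alpha-\beta}$ lie in $k$ by (2). Lemma 2.1 proves the claim.

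Replace $g_1+g_2$ by $g+(1-s)g_2$ if $s\le1$, and by $g/s+(1-1/s)g_1$ otherwise. In the SONC case, also decompose $g$ as in the claim. Fewer summands now involve $\delta$, and no exponent acquires a sign that it did not have before. Treating the exponents one after another gives the result. ∎

**Remark 2.3.** Our results on signomials apply to polynomials on $\mathbb R^n$. Given $p$, replace $b_\alpha$ by $-|b_\alpha|$ for each $\alpha\notin(2\mathbb N)^n$, and call the result $\hat p$. SAGE membership of $p$ is defined through $\hat p$ [MCW21].

If $p=\sum p_i$ is a polynomial SONC decomposition over $k$, then $\hat p-\sum\hat p_i$ has nonnegative coefficients, so $\hat p$ is SONC over $k$. Conversely, restoring the signs in a cancellation-free decomposition of $\hat p$ gives one of $p$. Finally, a signomial becomes a polynomial with even exponents after scaling and translating its exponents. This changes neither set of fields.

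The following finiteness statement uses the dimension reduction of Khachiyan and Porkolab [KP00].

**Lemma 2.4.** *Let $X\subset\mathbb R^N$ be a nonempty convex semialgebraic set defined over the real algebraic numbers. Then $\{k: X\cap k^N\ne\emptyset\}=\langle K_1,\dots,K_r\rangle$ for some number fields $K_i$.*

*Proof.* We use induction on $\dim X$. The affine hull $E$ of $X$ is given by equations $\sum_j\ell_j(y)\theta^j=0$, with $\theta$ real algebraic and the $\ell_j$ rational affine functions.

Let $q\in\mathbb R[T]$ be a monic factor of the minimal polynomial of $\theta$, with $q(\theta)=0$. There are finitely many such $q$. Let $k_q$ be the number field generated by its coefficients. Requiring $q$ to divide each $\sum_j\ell_j(y)T^j$ defines an affine subspace $E_q\subset E$ over $k_q$.

If $E_q=E$, then $X$ has a point over $k_q$ by density, and we put $k_q$ on our list. If $E_q\ne E$ and $X\cap E_q\neq\emptyset$, we add the fields given by induction for $X\cap E_q$.

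Now let $y\in X\cap k^N$, and let $q$ be the minimal polynomial of $\theta$ over $k$. Then $k_q\subset k$ and $y\in E_q$. Hence $k$ contains a field on the list. ∎

## 3. Fields of Definition for SONC/SAGE

### 3.1. A Criterion on the Whole Cone

Let $f$ be a rational signomial with support $A$ that is SAGE over $\mathbb R$. Join two exponents if they occur in a common circuit of some cancellation-free real SONC decomposition of $f$. We call the connected components *blocks*, and write $f_C$ for the part of $f$ supported on a block $C$.

A circuit support $(S,\beta)$ is *admissible* for $C$ if $S\subset C\cap A^+$ and $\beta\in C\cap A^-$. Let $\mathcal K_C\subset\mathbb R^C$ be the cone generated by the monomials on $C$ and the nonnegative circuits with admissible support. It contains $f_C$. We call $C$ *tight* if $f_C$ is not in its interior.

The next lemma is a form of complementary slackness; compare [FW22].

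**Lemma 3.1.** *For a tight block $C$, there is a vector $v\in\mathbb R^C_{>0}$, unique up to scaling, such that*
$$\sum_{\alpha\in C}b_\alpha v_\alpha=0,\qquad v_\beta\le v^\lambda\ \text{ for all admissible }(S,\beta). \tag{3}$$
*The ratios of its entries are algebraic. Every summand of a cancellation-free SONC decomposition of $f_C$ is a multiple of some $g_\gamma[v]$ with $v_\beta=v^\lambda$.*

*Proof.* Choose a nonzero linear functional that is nonnegative on $\mathcal K_C$ and vanishes at $f_C$. Let $v_\alpha\ge0$ be its value on $x^\alpha$. Apply it to $g_\gamma[w]$, where $w_\alpha=v_\alpha+\varepsilon$ on $S$ and $w_\beta=w^\lambda$. Letting $\varepsilon\to0$ gives (3).

The functional vanishes on every summand of a cancellation-free decomposition. For a circuit summand, we therefore have equality throughout
$$\sum c_\alpha v_\alpha\ge\Theta v^\lambda\ge dv^\lambda\ge dv_\beta .$$
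If $v_\beta=0$, then $v$ vanishes on $S$. Otherwise $v$ is positive on $S$, with $v_\beta=v^\lambda$ and $c_\alpha v_\alpha=\lambda_\alpha dv_\beta$. Since $C$ is connected, $v$ is positive everywhere. Hence no monomial summand occurs, and each circuit summand equals $dv_\beta\, g_\gamma[v]$.

The same equalities hold for every positive solution of (3), and they determine its ratios along all edges. After normalizing one entry to $1$, the vector $v$ is thus the only point of a semialgebraic set defined over $\mathbb Q$. So it is algebraic. ∎

We keep this normalization. Circuits with the same support can be merged, so a decomposition is described by finitely many unknowns. The blocks, their tightness and the vectors $v$ are therefore computable by quantifier elimination. The remaining conditions are linear.

**Theorem 3.2.** *Let $f$ be rational and SAGE over $\mathbb R$.*

1. *$f$ is SONC over $k$ if and only if, for every tight block $C$, the signomial $f_C$ is a nonnegative combination of admissible circuits $g_\gamma[v]$ satisfying $v_\beta=v^\lambda$ and $v_\alpha/v_\beta\in k$ for all $\alpha\in S$.*
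2. *$f$ is SAGE over $k$ if and only if, for every tight block $C$, the following system has a solution over $k$, where $\alpha\in C\cap A^+$ and $\beta\in C\cap A^-$:*
$$c_{\alpha\beta}\ge0,\qquad\sum_\beta c_{\alpha\beta}=b_\alpha,\qquad\sum_\alpha c_{\alpha\beta}v_\alpha(1,\alpha)=-b_\beta v_\beta(1,\beta). \tag{4}$$

*Proof.* By Lemma 2.2, we may assume that a given decomposition is cancellation-free. A SONC decomposition then splits along the blocks. An AGE summand with negative exponent in $C$ refines over $\mathbb R$ into monomials and circuits contained in $C$, so its restriction to $C$ is still an AGE. Both properties can therefore be tested block by block.

If $C$ is not tight, then $f_C-\varepsilon\sum_{\alpha\in C}x^\alpha\in\mathcal K_C$ for some $\varepsilon>0$. In a decomposition of this signomial, round the coefficients of the circuits slightly upwards to rational numbers. The difference between $f_C$ and the sum of the rounded circuits has nonnegative rational coefficients. Thus $f_C$ is SONC over $\mathbb Q$.

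Let $C$ be tight. Part 1 follows from Lemma 3.1, because a positive multiple of $g_\gamma[v]$ can be defined over $k$ exactly when the stated ratios lie in $k$.

For part 2, merge the AGE summands having the same negative exponent and refine them over $\mathbb R$. By Lemma 3.1, each is a combination of circuits $g_\gamma[v]$, which gives (4).

Conversely, take a solution of (4). By (V), each $\sum_\alpha c_{\alpha\beta}x^\alpha+b_\beta x^\beta$ is a nonnegative combination of admissible $g_\gamma[v]$. The linear functional $x^\alpha\mapsto v_\alpha\log v_\alpha$ takes the value $\log(v^\lambda/v_\beta)\ge0$ on $g_\gamma[v]$. It vanishes on $f_C$ by Lemma 3.1. So every circuit used has $v_\beta=v^\lambda$ and is nonnegative. ∎

### 3.2. Classification for SONC

We need rational AGEs with a prescribed algebraic zero. Call an element $\theta$ of a number field $K$ *dominant* if $\theta>0$ and
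$$|\sigma(\theta)|<\theta,\qquad\sigma(\theta)\notin\mathbb R_{>0}$$
for every embedding $\sigma:K\to\mathbb C$ other than the inclusion. Such elements exist: as $K$ is dense in $K\otimes\mathbb R$, we can take $\theta$ near $2$ and its other conjugates near $-1$. Every power $\theta^j$ with $j\in\mathbb Z\setminus\{0\}$ generates $K$, since only the inclusion fixes it.

**Lemma 3.3.** *Let $\xi\in K^n$ have positive coordinates, the first of which is dominant in $K$. There is an integer $R_0\geq 1$ with the following property. For every integer $R\ge R_0$ and every rational Laurent polynomial $q$, there is a rational $G$ such that:*

- *the support of $G$ is $[-R,R]^n\cap\mathbb Z^n$;*
- *its constant term is its only negative coefficient;*
- *$q+G$ is singular at $\xi$.*

The proof is given in Appendix A.1.

**Lemma 3.4.** *Let $G$ and $G'$ be singular at $\xi$. Suppose $G$ has exactly one negative coefficient, at an interior point $\beta$ of $\operatorname{New}(G)$, and $\operatorname{New}(G')\subset\operatorname{New}(G)$. Let $A$ be the union of their supports, and put $v_\alpha=\xi^\alpha$. For all small $\varepsilon>0$, the signomial $G-\varepsilon G'$ is a nonnegative combination of circuits $g_\gamma[v]$ supported on $A$.*

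*Proof.* Scale the variables so that $\xi=(1,\dots,1)$. The signomials on $A$ that are singular at $\xi$ form the annihilator $V$ of the affine functions on $A$. Let $T\subset V$ be the cone generated by the $g_\gamma[v]$. We show that $G$ is interior to $T$ in $V$.

Otherwise there is a non-affine function $\varphi$ on $A$ which, as a functional, is nonnegative on $T$ and satisfies $\varphi(G)\le0$. By (V), $\varphi$ agrees on $A$ with its convex envelope. Subtracting a supporting affine function at $\beta$, we may assume $\varphi\ge0$ and $\varphi(\beta)=0$. Then $\varphi(G)\le0$ forces $\varphi$ to vanish on the support of $G$, including the vertices of $\operatorname{New}(G)$. Convexity gives $\varphi=0$, a contradiction. ∎

We call $K$ *radical over* $K_0$ if it is generated over $K_0$ by finitely many positive numbers, each having a positive integer power in $K_0$.

**Theorem 3.5.** *A nonempty set of subfields of $\mathbb R$ equals $\mathcal F_{\rm SONC}(f)$ for some rational $f$ if and only if it can be written as $\langle K_1,\dots,K_r\rangle$ with all $K_i$ radical over one number field $K_0$.*

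*Proof.* **Necessity.** Let $k\in\mathcal F_{\rm SONC}(f)$ and let $C$ be tight. We claim that every ratio $v_\alpha/v_{\alpha'}$ in $C$ has a positive integer power in $k$.

View the multiplicative group $\mathbb R_{>0}$ as a $\mathbb Q$-vector space. The numbers having such a power form a subspace. Let $\varphi:\mathbb R_{>0}\to\mathbb Q$ be any linear map vanishing on it, and set $w_\alpha=\varphi(v_\alpha)$. Define a linear functional on signomials by
$$W(x^\alpha)=v_\alpha w_\alpha^2 .$$
If $v_\beta=v^\lambda$, then $w_\beta=\sum\lambda_\alpha w_\alpha$, and so
$$W(g_\gamma[v])=\sum_{\alpha\in S}\lambda_\alpha(w_\alpha-w_\beta)^2\ge0 .$$
On the circuits in Theorem 3.2(1), the function $w$ is constant. Hence $W(f_C)=0$. By Lemma 3.1, $w$ is then constant on every circuit of every cancellation-free real decomposition. It is therefore constant on $C$. As $\varphi$ was arbitrary, the claim follows.

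Let $y_1,\dots,y_s$ be all the ratios within tight blocks. Choose $m\ge1$ so that $K_0=\mathbb Q(y_1^m,\dots,y_s^m)$ has minimal degree. Replacing $m$ by a multiple does not change this field, so the claim gives $K_0\subset k$. By Theorem 3.2, the subfield $K_0(y_i: y_i\in k)$ of $k$ belongs to $\mathcal F_{\rm SONC}(f)$. There are finitely many such subfields, and all are radical over $K_0$.

**Sufficiency.** We combine three constructions.

*Intersections.* If $z$ is a new variable, then
$$\mathcal F_{\rm SONC}(f_1+zf_2)=\mathcal F_{\rm SONC}(f_1)\cap\mathcal F_{\rm SONC}(f_2).$$
Indeed, in a cancellation-free decomposition all exponents of $z$ are $0$ or $1$, so they are constant on each circuit.

*One field.* Let $\theta$ be dominant in $K_0$. Apply Lemma 3.3 with $n=1$, $\xi=\theta$ and $q=0$. The resulting $G$ is SONC over $K_0$ by Lemma 2.1. In a decomposition over $k$, all summands vanish at $\theta$. By (2), $k$ contains $\theta^j$ for some integer $j\neq 0$. Thus $\mathcal F_{\rm SONC}(G)=\langle K_0\rangle$.

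*A choice among radicals.* Let $y_1,\dots,y_r>0$ satisfy $y_j^m\in K_0$. Use variables $x_0,\dots,x_r$ and the point $\xi=(\theta,y_1^m,\dots,y_r^m)$. Apply Lemma 3.3 with $q=0$ to obtain $G$ for the radius $R_0+1$ and $G'$ for the radius $R_0$. For a small rational $\varepsilon>0$, put
$$H=\sum_{j=1}^r x_j^{1/m}G-\varepsilon G'.$$
We claim that a field $k\supset K_0$ belongs to $\mathcal F_{\rm SONC}(H)$ exactly when it contains some $y_j$.

If $y_j\in k$, Lemma 3.4 writes $x_j^{1/m}G-\varepsilon G'$ as a nonnegative combination of nonnegative circuits over $k$. The multipliers can be taken in $k$. The other terms $x_i^{1/m}G$ are SONC over $K_0$.

Suppose that no $y_j$ lies in $k$, and that $H$ is SONC over $k$. All summands vanish at $\xi$. By (2), each is supported on one coset of the group $\Lambda=\{\alpha\in\mathbb Q^{r+1}:\xi^\alpha\in k\}$. So the part of $H$ supported on $\Lambda$ is nonnegative. But $\Lambda$ contains $\mathbb Z^{r+1}$ and no exponent of any $x_j^{1/m}G$. That part is therefore $-\varepsilon G'$, which takes negative values. This proves the claim.

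Finally, write $K_i=K_0(Y_i)$ with $Y_i$ a finite nonempty set of radicals. A field contains some $K_i$ if and only if it contains $K_0$ and at least one entry of every tuple in $Y_1\times\dots\times Y_r$. This is a finite intersection of the conditions just realized. ∎

The second construction shows that every real number field is the least SONC field of a rational univariate AGE. Such an input is trivially SAGE over $\mathbb Q$.

### 3.3. Classification for SAGE

**Theorem 3.6.** *A nonempty set of subfields of $\mathbb R$ equals $\mathcal F_{\rm SAGE}(f)$ for some rational $f$ if and only if it has the form $\langle K_1,\dots,K_r\rangle$ with number fields $K_i$. One can choose $f$ with exactly two negative coefficients.*

*Proof.* Necessity follows by applying Lemma 2.4 to the product of the polytopes (4).

For sufficiency, choose $\eta_i$ dominant in $K_i$, and $\theta$ dominant in the compositum of the $K_i$. Use variables $x_0,\dots,x_r$ and the point $\xi=(\theta,\eta_1,\dots,\eta_r)$. Let $R=R_0$ be as in Lemma 3.3, and let $M$ be an integer exceeding all $\eta_i$ and $1/\eta_i$. Apply that lemma to
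$$q=x_0^{R+1}\Big(M\sum_{i=1}^r(x_i+x_i^{-1})-2\Big),$$
and set $f=q+G$.

The signomial $g_i=x_0^{R+1}(x_i/\eta_i+\eta_i/x_i-2)$ is an AGE over $K_i$ vanishing at $\xi$. The difference $f-g_i$ is singular at $\xi$ and has one negative coefficient. By Lemma 2.1 it is also an AGE. Hence $f$ is SAGE over each $K_i$.

Conversely, take a cancellation-free SAGE decomposition over $k$. Let $g$ be a summand whose coefficient at $x_0^{R+1}$ is negative. Its leading part in $x_0$ is nonnegative and has the form
$$\tilde g=x_0^{R+1}\Big(\sum_i(c_ix_i+c_i'x_i^{-1})-d\Big),\qquad d>0 .$$
The other coefficients of $g$ are nonnegative, and $g(\xi)=0$. So $\tilde g$ vanishes at $\xi$ and is singular there. Differentiating in $x_i$ gives $c_i'=\eta_i^2c_i$. Some $c_i$ is nonzero, so $\eta_i^2\in k$ and $K_i\subset k$. ∎

## 4. Computing Rational Certificates via REP

Let $D(\nu,c)=\sum_i\nu_i\log(\nu_i/c_i)$. A term is $0$ if $\nu_i=0$, and $+\infty$ if $\nu_i>0=c_i$. A *relative entropy system* in $y\in\mathbb R^N$ consists of rational linear inequalities and of constraints
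$$h(y):=D(\nu(y),c(y))-z(y)\le0 .$$
Here $\nu,c,z$ are rational affine maps, and $\nu,c\ge0$ are among the linear inequalities. We write $L$ for the bit length of the system.

**Definition 4.1.** The *size* of a rational solution $y$ is the least integer $B$ such that $y$ has total bit length at most $B$, and each entropy constraint satisfies either $h(y)=0$ or $h(y)\le-2^{-B}$.

Every rational solution has finite size. The second condition accounts for the cost of checking the solution. Finding the sign of a linear form in logarithms is not known to take time polynomial in its bit length alone; see [ESY14].

Equality is easier. In polynomial time, given positive rationals can be written as products of integer powers of pairwise coprime integers $q_j>1$ [BDS93]. By unique factorization and the transcendence of $e$,
$$1,\ \log q_1,\ \log q_2,\ \dots\quad\text{are linearly independent over }\mathbb Q. \tag{5}$$
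So a solution of size $B$ can be verified in time $(L+B)^{O(1)}$.

We also use the function $\Delta(a,b)=a\log(a/b)-a+b$. It vanishes when $a=b$, and the inequality $\log s\ge1-1/s$ gives
$$\Delta(a,b)\ge(\sqrt a-\sqrt b)^2. \tag{6}$$

### 4.1. Algorithm `ratrep`

Let $Y_B$ be the finite set of rational solutions of size at most $B$, and let $P_B=\operatorname{conv}(Y_B)$. We rely on a theorem of Grötschel, Lovász and Schrijver [GLS88, Theorem 6.4.1]. Given a bound on the bit length of the vertices of a rational polytope, and a strong separation oracle for it, one can find a point in it or assert that it is empty in oracle-polynomial time. The polytope need not be full-dimensional.

**Algorithm `ratrep`.**

*Input:* a relative entropy system having a rational solution.

*Output:* a verified rational solution.

1. Set $B\leftarrow1$.
2. Run the method of [GLS88] on $P_B$. Pass every queried or returned point $y$ to `separate`$(y,B)$.
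3. As soon as `separate` verifies a point, return that point.
4. If $P_B$ is declared empty, double $B$ and go to step 2.

The difficulty lies in `separate`. It must give an exact answer even when $h(y)$ is nonzero but too small for its sign to be computed. We handle this case by tilting the tangent hyperplane with one of the rational equations supplied by (5).

**Lemma 4.2.** *There is a procedure* `separate`$(y,B)$ *that either verifies that the rational point $y$ is a solution, or returns a rational inequality valid on $P_B$ and violated by $y$. Its running time, and the size of $y$ in the first case, are polynomial in $L$, $B$ and the bit length of $y$.*

*Proof.* In this proof, "polynomial" refers to these three parameters. If $y$ violates a linear inequality of the system, return it.

Choose a polynomially bounded integer $E$ such that the values of all $\nu_i,c_i,z$ on $Y_B\cup\{y\}$ have numerators and denominators bounded by $2^E$. The inequality $\nu_i\le2^{2E}c_i$ holds on $Y_B$. If $c_i(y)=0<\nu_i(y)$, return it. We may now assume that every $h(y)$ is finite, and treat the entropy constraints one at a time.

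Put $I=\{i:\nu_i(y)>0\}$ and $r_i=\nu_i(y)/c_i(y)$ for $i\in I$. The affine function
$$\ell=\sum_{i\in I}\big((1+\log r_i)\nu_i-r_ic_i\big)-(2E+1)\sum_{i\notin I}\nu_i-z$$
satisfies $\ell(y)=h(y)$. On $Y_B$ we have
$$-\ell=-h+\sum_{i\in I}\Delta(\nu_i,r_ic_i)+\sum_{i\notin I}\nu_i\Big(\log\frac{\nu_i}{c_i}+2E+1\Big).$$
Each term on the right is either zero or at least a rational $\eta>0$ of polynomial bit length, which can be fixed in advance. For the first term this is Definition 4.1. For the middle terms it follows from (6), since the arguments have polynomial bit length. For the last terms, use $\log(\nu_i/c_i)\ge-2E$ when $\nu_i>0$. Therefore
$$\ell(y')=0\quad\text{or}\quad\ell(y')\le-\eta\qquad(y'\in Y_B). \tag{7}$$

Write $\ell=m_0+\sum_{j\ge1}m_j\log q_j$, with rational affine functions $m_j$ and pairwise coprime integers $q_j>1$. By (5), $\ell$ vanishes at a rational point exactly when all $m_j$ do. If this happens at $y$, we have verified $h(y)=0$.

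Otherwise choose $m=\pm m_j$ with $m(y)>0$. Choose a rational $\varepsilon>0$ of polynomial bit length such that $\varepsilon|m|\le\eta$ on $[-2^B,2^B]^N$. By (7), and since $m$ vanishes at all rational zeros of $\ell$,
$$\ell+\varepsilon m\le0\quad\text{on }Y_B .$$
Put $\delta=\varepsilon m(y)$. Approximate the logarithms to obtain a rational affine function $a$ that is within $\delta/4$ of $\ell+\varepsilon m$ on this box and at $y$.

If $a(y)>\delta/4$, return the inequality $a\le\delta/4$. Otherwise $h(y)+\delta\le\delta/2$, and we have verified $h(y)\le-\delta/2$. If no constraint produces an inequality, then $y$ is a solution of polynomial size. ∎

### 4.2. Boolean Complexity

**Theorem 4.3.** *Given a relative entropy system and an integer $B$, one can, with $(L+B)^{O(1)}$ bit operations, either compute a rational solution of size $(L+B)^{O(1)}$ or correctly assert that none of size at most $B$ exists. If one coordinate is to be maximized, the output can be made at least as good as every solution of size at most $B$.*

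*In particular,* `ratrep` *runs in time polynomial in $L$ and in the least size of a rational solution.*

*Proof.* The vertices of $P_B$ have bit length at most $B$. Until it verifies a point, `separate` gives valid answers of a strong separation oracle for $P_B$. It must verify any point of $P_B$ passed to it. Hence one round of the algorithm ends within the stated time, with a verified solution or with the correct assertion that $P_B=\emptyset$.

To maximize a coordinate $y_1$, add a constraint $y_1\ge s$ and bisect on $s\in[-2^B,2^B+1]$. Maintain an interval $[s_0,s_1]$ such that a solution with $y_1\ge s_0$ is known, and $y_1<s_1$ on $Y_B$. After $O(B)$ steps its length is below $2^{-2B}$. It then contains at most one fraction with denominator at most $2^B$. Find this fraction by continued fractions, test it as a last value of $s$, and return the best solution found. ∎

We apply this to the certificates of [CS16, MSW19]. For a finite set $A$ containing the support of $f$, these are vectors $c^\beta,\nu^\beta$, indexed by $\beta\in A$, such that
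$$\begin{gathered}\sum_\beta c^\beta=b,\qquad c^\beta_\alpha,\nu^\beta_\alpha\ge0\ \ (\alpha\ne\beta),\qquad\sum_{\alpha\ne\beta}\nu^\beta_\alpha(\alpha-\beta)=0,\\ h_\beta:=\sum_{\alpha\ne\beta}\Big(\nu^\beta_\alpha\log\frac{\nu^\beta_\alpha}{c^\beta_\alpha}-\nu^\beta_\alpha\Big)-c^\beta_\beta\le0 .\end{gathered}\tag{8}$$

**Corollary 4.4.** *Let $f$ be rational, and let $L$ be the bit length of (8).*

1. *System (8) has a rational solution if and only if $f$ is SONC over $\mathbb Q$.*
2. *Suppose $f$ has a rational SONC decomposition on $A$ of bit length at most $B$, in which each circuit satisfies $\Theta=d$ or $\Theta-d\ge2^{-B}$. Then* `ratrep` *solves (8) in time $(L+B)^{O(1)}$.*
3. *If $f-2^{-\tau}\sum_{\alpha\in A}x^\alpha$ is SAGE for some $\tau\in\mathbb N$, then* `ratrep` *solves (8) in time $(L+\tau)^{O(1)}$.*

*Proof.* A nonnegative circuit satisfies (8) with $\nu=d\lambda$ and $h_\beta=d\log(d/\Theta)$. A positive monomial satisfies it with $\nu=0$. Add these solutions over all summands, indexed by $l$. The new $h_\beta$ is the sum of the old ones minus the terms $\Delta(\nu^{(l)}_\alpha,r_\alpha c^{(l)}_\alpha)$, where $r_\alpha=\sum_l\nu_\alpha^{(l)}/\sum_lc_\alpha^{(l)}$. With Lemma 2.2, this proves one direction of part 1. With (6), it gives a solution of polynomial size in part 2.

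Conversely, take a rational solution and an index $\beta$ with $c_\beta^\beta<0$. Drop the superscript and let $g=\sum_{\nu_\alpha>0}c_\alpha x^\alpha+c_\beta x^\beta$. Then $\beta$ is relatively interior to $\operatorname{New}(g)$, and
$$x^{-\beta}g(x)=\sum_{\nu_\alpha>0}\Delta(\nu_\alpha,c_\alpha x^{\alpha-\beta})-h_\beta .$$
So $g$ is an AGE, and any zero $\xi$ satisfies $\xi^{\alpha-\beta}=\nu_\alpha/c_\alpha\in\mathbb Q$. By Lemma 2.1, $g$ is SONC over $\mathbb Q$. All remaining terms are positive monomials.

For part 3, put $\varepsilon=2^{-\tau}$ and $t=|A|$. By Carathéodory's theorem, the perturbed signomial has a cancellation-free SONC decomposition with at most $t$ summands. Its coefficients are bounded by $\|b\|_\infty+1$. Raise each circuit coefficient to a short dyadic number, by an amount between $\varepsilon/(2t)$ and $\varepsilon/t$. Treat circuits that lose their negative term, and the remainder, as sums of monomials. Now part 2 applies. ∎

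Part 2 can be exponentially stronger than a bound using the bit size of the distance to the boundary. The polynomial
$$(2x_1-1)^2+\sum_{i<n}(x_{i+1}-x_i^2)^2+x_n^2$$
has a certificate of size $n^{O(1)}$. It takes the value $2^{-2^n}$ at $x_i=2^{-2^{i-1}}$, so its distance to the boundary is at most $2^{-2^n}$.

## 5. Comparison with SOS

Let $\mathcal F_{\rm SOS}(p)$ be the set of fields $k$ for which $p=\sum_l\omega_lg_l^2$ with $\omega_l\in k_{>0}$ and $g_l\in k[x]$. Equivalently, $p$ has a positive semidefinite Gram matrix over $k$.

A nonnegative univariate polynomial over $k$ always has such a decomposition. Indeed, it is a square times a strictly positive polynomial over $k$. The latter has a positive definite real Gram matrix, hence one over $k$ by density.

**Theorem 5.1.** *A nonempty set of subfields of $\mathbb R$ equals $\mathcal F_{\rm SOS}(p)$ for some rational polynomial $p$ if and only if it has the form $\langle K_1,\dots,K_r\rangle$ with number fields $K_i$.*

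*Proof.* Necessity is Lemma 2.4, applied to the set of positive semidefinite Gram matrices. For sufficiency, write $K_i=\mathbb Q(\eta_i)$. We identify quadratic forms with symmetric matrices.

*Quadratic relations.* Consider the vector of monomials
$$\mathbf m(y,z)=(z_iy_i^j)_{1\le i\le r,\ 0\le j\le3},\qquad u^*=\mathbf m(\eta,\mathbf 1).$$
In coordinates $u_{ij}$, put $l_{ij}=u_{i,j+1}-\eta_iu_{ij}$ for $j=0,1,2$, and $Q_i=l_{i0}l_{i2}-l_{i1}^2$. We claim that
$$\{Q: Q(\mathbf m)\equiv0,\ Qu^*=0\}=\operatorname{span}_{\mathbb R}(Q_1,\dots,Q_r). \tag{9}$$
Products of entries of $\mathbf m$ with different indices $i$ are distinct monomials, so any such $Q$ is block diagonal. The kernel condition makes its $i$-th block a form in $l_{i0},l_{i1},l_{i2}$. Since $l_{ij}(\mathbf m)=z_i(y_i-\eta_i)y_i^j$, the only quadratic relation among these is $Q_i$, up to scaling. This proves (9).

The coefficients of $u_{i1}u_{i3}$ and $u_{i0}u_{i3}$ in $Q_i$ are $1$ and $-\eta_i$. Hence, if $\sum s_iQ_i$ is defined over $k$ and $s_i\ne0$, then $\eta_i\in k$.

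The $Q_i$ are indefinite and use disjoint variables, so some rational vector $a$ has $Q_i(a)>1$ for all $i$. Choose rational coordinates $(t,t')$ in which $a=(1,0)$, and put $Q_0=-t^2+M\|t'\|^2$. This form is not positive semidefinite. For a large integer $M$, every $H_i=Q_0+Q_i$ is positive definite.

*The polynomial.* Let $\theta$ be dominant in the compositum of the $K_i$, with minimal polynomial $\mu_\theta$. The only real roots of $\mu(w)=\mu_\theta(w^2)$ are $\pm\sqrt\theta$, and they are simple. Choose $Y_i\in\mathbb Q[w^2]$ with $Y_i(\sqrt\theta)=\eta_i$, and set $U(w)=\mathbf m(Y(w),\mathbf 1)$. Thus $U(\pm\sqrt\theta)=u^*$. For a large integer $N$, define
$$p(w,y,z)=Q_0(\mathbf m-U)+N(1+w^2)^N\mu(w)^2 .$$

*Decomposition over $K_i$.* Since $Q_i(\mathbf m)=Q_i(U)=0$, completing the square gives
$$Q_0(\mathbf m-U)=H_i\big(\mathbf m-U+H_i^{-1}Q_iU\big)-\rho_i(w),\qquad\rho_i=(Q_iU)^TH_i^{-1}(Q_iU).$$
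The first term is a weighted sum of squares over $K_i$. The polynomial $\rho_i\in K_i[w]$ vanishes to second order at $\pm\sqrt\theta$, so $\rho_i/\mu^2$ has no real pole. For large $N$, the univariate polynomial $N(1+w^2)^N\mu^2-\rho_i$ is therefore nonnegative. Hence $K_i\in\mathcal F_{\rm SOS}(p)$ for every $i$.

*No other fields.* Suppose $p=\sum\omega_lg_l^2$ over $k$. Each $g_l$ has degree at most one in $z$. The part of $p$ free of $z$ depends only on $w$. The coefficient of $z_i^2$ depends only on $y_i$ and has degree at most six. Leading terms of squares cannot cancel, so
$$g_l=a_l(w)+b_l^T\mathbf m,\qquad a_l\in k[w],\quad b_l\in k^{4r}.$$
Put $G=\sum\omega_lb_lb_l^T$. Comparing degrees in $z$ gives $G(\mathbf m)=Q_0(\mathbf m)$ and $\sum\omega_la_lb_l=-Q_0U$.

Since $p(\sqrt\theta,\eta,\mathbf 1)=0$, we have $a_l(\sqrt\theta)=-b_l^Tu^*$. Thus $Gu^*=Q_0u^*$, and (9) gives $G-Q_0=\sum s_iQ_i$. The form $G$ is positive semidefinite and $Q_0$ is not, so some $s_i\ne0$. It follows that $K_i\subset k$. ∎

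The weights need only be positive in the given embedding, so the theorem is consistent with Hillar's descent result. Without weights, we obtain the following.

**Corollary 5.2.** *For a number field $K\subset\mathbb R$, the following are equivalent.*

1. *Some rational polynomial is a sum of squares in $k[x]$ exactly for the fields $k$ with $K\subset k\subset\mathbb R$.*
2. *$K$ has exactly one real embedding.*

*Proof.* Totally positive elements of a number field are sums of squares. If $K$ has one real embedding, the weights over $K$ in Theorem 5.1 can therefore be absorbed.

Conversely, let $p$ be as in statement 1. For any real embedding $\sigma$, it is a sum of squares over $\sigma(K)$. So $K\subset\sigma(K)$, and $\sigma$ is an automorphism of $K$. Averaging a Gram matrix over these automorphisms gives a weighted decomposition over their fixed field $F$.

Let $\theta$ be dominant in $F$ and let $s\in\mathbb Q_{>0}$. Every real embedding of $F(\sqrt{s\theta})$ restricts to the inclusion on $F$. The weights are thus sums of squares in that field. Hence $K\subset\bigcap_sF(\sqrt{s\theta})=F$, and the inclusion is the only real embedding of $K$. ∎

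## 6. Conclusion and Outlook

We have determined all sets of real fields of definition for SONC, SAGE and weighted SOS decompositions of rational polynomials. Rational certificates in the format of [MSW19] exist exactly when rational SONC decompositions do. When they exist, one can be found in time polynomial in the input length and the least certificate size, including on the boundary.

Three questions remain.

1. Theorem 3.2 decides whether a rational certificate exists, but it relies on quantifier elimination. We have no polynomial bound for this decision.
2. Definition 4.1 includes the precision of the strict inequalities. It is open whether Theorem 4.3 holds with bit length alone.
3. The number of variables in our constructions grows with $r$. It would be interesting to classify the fields that occur in a fixed dimension.

## References

- [BDS93] E. Bach, J. Driscoll, J. Shallit. Factor refinement. *J. Algorithms* 15, 1993.
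- [CS16] V. Chandrasekaran, P. Shah. Relative entropy relaxations for signomial optimization. *SIAM J. Optim.* 26, 2016.
- [Dub07] A. Dubickas. On roots of polynomials with positive coefficients. *Manuscripta Math.* 123, 2007.
- [ESY14] K. Etessami, A. Stewart, M. Yannakakis. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. *ACM Trans. Comput. Theory* 6, 2014.
- [FG23] S. Friedland, S. Gaubert. Complexity of geometric programming in the Turing model and application to nonnegative tensors. arXiv:2301.10637.
- [FW22] J. Forsgård, T. de Wolff. The algebraic boundary of the SONC cone. arXiv:1905.04776.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- [GMV26] N. Gärtner, V. Magron, F. Vallentin. Sums of squares in polynomial time. arXiv:2606.25118.
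- [Hil09] C. Hillar. Sums of squares over totally real fields are rational sums of squares. *Proc. Amer. Math. Soc.* 137, 2009.
- [IW16] S. Iliman, T. de Wolff. Amoebas, nonnegative polynomials and sums of squares supported on circuits. *Res. Math. Sci.* 3, 2016.
- [KP00] L. Khachiyan, L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.* 23, 2000.
- [Lap20] S. Laplagne. Facial reduction for exact polynomial sum of squares decomposition. *Math. Comp.* 89, 2020.
- [MCW21] R. Murray, V. Chandrasekaran, A. Wierman. Newton polytopes and relative entropy optimization. arXiv:1810.01614.
- [MSW19] V. Magron, H. Seidler, T. de Wolff. Exact optimization via sums of nonnegative circuits and sums of AM/GM exponentials. arXiv:1902.02123.
- [MW23] V. Magron, J. Wang. SONC optimization and exact nonnegativity certificates via second-order cone programming. arXiv:2012.07903.
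- [PP08] H. Peyrl, P. Parrilo. Computing sum of squares decompositions with rational coefficients. *Theoret. Comput. Sci.* 409, 2008.
- [Sch16] C. Scheiderer. Sums of squares of polynomials with rational coefficients. *J. Eur. Math. Soc.* 18, 2016.
- [SZ10] M. Safey El Din, L. Zhi. Computing rational points in convex semialgebraic sets and sum of squares decompositions. *SIAM J. Optim.* 20, 2010.
- [Wan22] J. Wang. Nonnegative polynomials and circuit polynomials. arXiv:1804.09455.

## Appendix A

### A.1. Proof of Lemma 3.3

The lemma is related to the description of the roots of polynomials with positive rational coefficients [Dub07]. Here we need a singular zero and exactly one negative coefficient.

Define a $\mathbb Q$-linear map $J$ from rational Laurent polynomials to $K^{n+1}$ by $J(x^\alpha)=\xi^\alpha(1,\alpha)$. Its kernel consists of those singular at $\xi$. We claim that the vectors
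$$-J(1)\quad\text{and}\quad J(x^\alpha),\ \ \alpha\in\mathbb Z^n\setminus\{0\},$$
generate $K^{n+1}\otimes_{\mathbb Q}\mathbb R$ as a convex cone.

It suffices to show that a real linear functional $\Phi$ that is nonnegative on them is zero. Summing over the embeddings of $K$, we can write
$$u(\alpha):=\Phi(J(x^\alpha))=\sum_\sigma\ell_\sigma(\alpha)\,\sigma(\xi)^\alpha ,$$
where the $\ell_\sigma$ are complex affine functions that determine $\Phi$. We have $u(0)\le0$, and $u(\alpha)\ge0$ for $\alpha\neq0$.

Put $\theta=\xi_1$, let $\mathbf e_1$ be the first unit vector, and fix $\alpha$. The series $\sum_{j\ge0}u(\alpha-j\mathbf e_1)T^j$ is a rational function. The numbers $\sigma(\theta)$ are distinct, so its poles are exactly those $\sigma(\theta)$ for which $j\mapsto\ell_\sigma(\alpha-j\mathbf e_1)$ is not identically zero.

Suppose this happens for an embedding other than the inclusion. Then the radius of convergence $\rho$ is smaller than $\theta$. All but at most one of the coefficients are nonnegative, so Pringsheim's theorem makes the positive number $\rho$ a pole. This contradicts the dominance of $\theta$.

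As $\alpha$ was arbitrary, $u(\alpha)=\ell(\alpha)\xi^\alpha$ for a single real affine function $\ell$. It is nonnegative on $\mathbb Z^n\setminus\{0\}$, hence a nonnegative constant. Since $u(0)\le0$, it is zero. This proves the claim.

Finitely many of the vectors already generate the whole space. Choose $R_0\ge1$ so that their exponents lie in $[-R_0,R_0]^n$. For $R\ge R_0$, let $G_1$ have constant term $-1$ and coefficient $1$ at every other point of $[-R,R]^n\cap\mathbb Z^n$. By the claim, $-J(q+G_1)=J(G_2)$ for some $G_2$ on this box with nonpositive constant term and all other coefficients nonnegative. These conditions define a rational polyhedron, so $G_2$ can be chosen rational. Then $G=G_1+G_2$ has the required properties. ∎

### A.2. An Example without Rational Decomposition

Let $p$ be the sextic (1), and let $\theta\approx0.682$ satisfy $\theta^3+\theta=1$. Note that $p=\hat p$. We show that
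$$\mathcal F_{\rm SONC}(p)=\mathcal F_{\rm SAGE}(p)=\mathcal F_{\rm SOS}(p)=\langle\mathbb Q(\theta)\rangle .$$

With $X=x/\theta$ and $s=X+X^2$, we have
$$\begin{aligned}p={}&\theta z^2(1-y^2)^2+2\theta(yz-X)^2+\theta^3(z-X^3)^2+\theta^3(y^2z-X^3)^2\\&+(X-1)^2\big(5+10\theta^3s+\theta^4(5\theta^2-2)s^2\big).\end{aligned}$$
Since $5\theta^2>2$, the last term is a positive combination of the circuits $X^j(X-1)^2$. By Remark 2.3, $p$ is SONC, and hence SAGE, over $\mathbb Q(\theta)$. The last term is also nonnegative on $\mathbb R$, because $s\ge-1/4$. So $p$ is a weighted sum of squares over $\mathbb Q(\theta)$.

The identity shows that $p$ vanishes at $\xi=(\theta,1,1)$. In a cancellation-free SAGE decomposition over $k$, a summand with negative term $x^3z$ has the form
$$cz^2+c'y^4z^2-dx^3z+q(x),\qquad d>0 .$$
It is singular at $\xi$. Its derivatives in $y$ and $z$ give $c'=0$ and $2c=d\theta^3$. Hence $\theta=1-\theta^3\in k$.

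In a weighted SOS decomposition over $k$, degree considerations give $g_l=a_l(x)+zb_l(y)$. The terms linear in $z$ yield
$$\sum\omega_la_l(x)b_l(y)=-2xy-x^3(1+y^2).$$
Since $g_l(\xi)=0$, we have $a_l(\theta)=-b_l(1)$. Therefore
$$2\theta y+\theta^3(1+y^2)=\sum\omega_lb_l(1)b_l(y)\in k[y],$$
and again $\theta\in k$.
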